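# Optimal Performance Surfaces for Robust Adaptive Filtering: A Geometric-Mean Law under Independent Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses such as correntropy and the kernel risk-sensitive loss (KRSL) are designed to make a gradient filter fast, accurate and robust at once. We ask how well any loss can do this. The filter has $m$ taps, a fixed error nonlinearity and step-size, and i.i.d. white Gaussian input vectors. The noise is i.i.d. and impulsive, in the sense that its law dominates a multiple of its own Gaussian smoothing. We prove that a filter with steady-state weight error power at most $S$ needs on average at least $cm/\sqrt{S\omega(S)}$ iterations to reach that level, where $\omega$ is the squared Hellinger modulus of the noise. This is the geometric mean of the classical scale $m/S$ and the statistical scale $m/\omega(S)$. The bound is attained up to logarithms for a broad class of known noise laws. For binary, sine wave and uniform noise with worst-case symmetric unimodal outliers of bounded density, it is attained up to constants, and the optimal times are $mS^{-1/2}$, $mS^{-5/8}$ and $mS^{-3/4}$. In this setting the KRSL is polynomially faster than correntropy for sine wave noise, and polynomially slower than the optimum for all three noises.

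## I. INTRODUCTION

The choice of loss governs the speed, accuracy and robustness of an adaptive filter. The maximum correntropy criterion (MCC) [2] and its generalization [3] obtain robustness from a bounded loss. Chen et al. [1] argued that the shape of the performance surface can also ease the conflict between speed and accuracy. Their KRSL has small gradients near the optimum, large gradients farther away, and vanishing gradients at infinity. The resulting MKRSL algorithm performed well in simulations with Gaussian, binary, uniform and sine wave noise mixed with outliers. This raises two questions: how much can be gained by shaping a loss, and does the KRSL obtain that gain?

The classical theory of optimal error nonlinearities does not settle them. It optimizes the behavior near the steady state [4], or allows the nonlinearity to change with the current error level [5], [6]. Robust online regression can also use decreasing step-sizes [7]. Singularities of the noise density permit estimation faster than the usual rate [8], and recent batch estimators adapt to the noise law [9]. Dead-zone filters exploit a known noise bound [10]. Memory lower bounds [11], [12] cover much more general algorithms, but concern noiseless or almost noiseless data, where the time is only of order $m\log(1/S)$. We know of no earlier result that determines the best convergence time of a single fixed loss at a prescribed accuracy in the presence of outliers.

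In this paper we determine its order, for i.i.d. white Gaussian input vectors and the noise classes described in the abstract. The lower bound covers every measurable error nonlinearity. All results hold at every filter length, without long-filter or Taylor approximations. The mechanism is simple. The part of the loss that attracts a distant filter is also excited by outliers after convergence, so a fast filter perturbs its own weights and must continually correct them.

Section II gives the definitions and three basic properties. Section III establishes the lower bound and constructs losses that attain it. Section IV compares convex losses, MCC and MKRSL with the optimum. Section V concludes, and the longer proofs are in the appendices.

## II. SPEED AND ACCURACY OF A LOSS

### A. Background

Let $d(i)=W_0^TX(i)+v(i)$. The vectors $X(i)$ are i.i.d. $N(0,\mathbf I_m)$, with $m\ge1$. The noises $v(i)$ are i.i.d. with law $P$ and independent of the input. Consider

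$$W(i+1)=W(i)+\frac1m f(e(i))X(i),\qquad e(i)=d(i)-W(i)^TX(i),\tag{1}$$

where $f:\mathbb R\to\mathbb R$ is any Borel function. For a gradient algorithm, $f$ is the derivative of the loss with the step-size absorbed. The MKRSL algorithm has

$$f(e)=\eta\,e\,\kappa_\sigma(e)\exp\big(\lambda(1-\kappa_\sigma(e))\big),\qquad \kappa_\sigma(e)=\exp(-e^2/2\sigma^2),\tag{2}$$

with $\eta,\sigma>0$ and $\lambda\ge0$. The case $\lambda=0$ is MCC.

Put $s_i=\|W_0-W(i)\|^2$, and take $s_0=1$. Given $s_i=s=r^2$, let $Z$ be the component of $X(i)$ along the weight error and let $Q=\|X(i)\|^2$. The error and the next state are

$$e=v+rZ,\qquad s^+=s-\frac{2rZf(e)}m+\frac{Qf(e)^2}{m^2}.\tag{3}$$

Thus $s_i$ is a Markov chain. The cosine $\zeta=Z/\sqrt Q$ is independent of $Q$, with $\mathbf E\zeta^2=1/m$ and $\mathbf E\zeta^2Z^2\le3/m$. Define

$$B(s)=\mathbf E[rZf(e)],\qquad I(s)=\mathbf E[Qf(e)^2]/m,\qquad G(s)=\mathbf E[(1+Z^6)f(e)^2].$$

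Then $I\le G$ and $B^2\le sI$. The energy relation [5] reads

$$\mathbf E[s^+\mid s]-s=\big(I(s)-2B(s)\big)/m.\tag{4}$$

Let $\gamma_s$ be the $N(0,s)$ density and $q_s=P*\gamma_s$. For bounded $f$ we have $B(s)=-s\int fq_s'$. This equals $s\,\mathbf Ef'(e)$ if $f$ is also Lipschitz.

### B. Definitions

Throughout, $0<S\le1/4$. The *convergence time at accuracy $S$* is

$$N_f(S)=\mathbf E\min\{i:s_i\le S\}\quad\text{if}\quad \limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbf Es_i\le S,$$

and $N_f(S)=\infty$ otherwise. So the filter must both reach the level $S$ and have steady-state weight error power at most $S$.

Let $P_y$ be the law of $v+y$, and define

$$H(y)^2=\int\big(\sqrt{dP_y}-\sqrt{dP}\big)^2,\qquad \omega(s)=\sup_{|y|\le\sqrt s}H(y)^2 .$$

Detecting a shift $y$ takes about $1/H(y)^2$ observations, so we call $m/\omega(S)$ the *statistical scale*.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that never depend on $m$, $S$ or $f$.

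### C. Properties

*Property 1:* The following hold for every $P$.

(a) $H(y)^2\le2(1+y^2/s)\,\omega(s)$ for all $y$ and all $s>0$.

(b) For square-integrable $\varphi=\varphi(e,Q)$, we have $(\mathbf E\zeta\varphi)^2\le26\,\omega(s)\,\mathbf E\varphi^2/m$. Also $s\int (q_s')^2/q_s\le26\,\omega(s)$.

(c) If $0\le\varphi\le1$, then $\int\varphi\,dP_y\le2\int\varphi\,dP+2H(y)^2$. The same holds with $P$ and $P_y$ exchanged.

*Proof:* The triangle inequality gives $H(y)\le\lceil|y|/\sqrt s\rceil\sqrt{\omega(s)}$, which implies (a). It also gives $|(\int\varphi\,dP_y)^{1/2}-(\int\varphi\,dP)^{1/2}|\le H(y)$, which implies (c).

For (b), symmetrize under $X\mapsto-X$ and use

$$\Big|\int\varphi\,d(P_y-P_{-y})\Big|\le H(2y)\Big(2\int\varphi^2\,d(P_y+P_{-y})\Big)^{1/2}.$$

By Cauchy–Schwarz, $(\mathbf E\xi\varphi)^2\le\mathbf E[\xi^2H(2rZ)^2]\,\mathbf E\varphi^2$ for $\xi=\zeta$ and for $\xi=Z$. Now apply (a). For the second claim take $\xi=Z$ and $\varphi=\mathbf E[Z\mid e]=-rq_s'(e)/q_s(e)$. ∎

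Write $\langle\varphi\rangle=n^{-1}\sum_{i<n}\mathbf E\varphi(s_i)$.

*Property 2:* If $N_f(S)<\infty$, then along some sequence $n\to\infty$,

$$\langle s\rangle\le2S,\qquad\langle\mathbf 1_{s\le4S}\rangle\ge\tfrac12,\qquad\langle I\rangle=2\langle B\rangle+o(1)\le8S+o(1).$$

*Proof:* The first two claims follow from the definition and Markov's inequality. Every $\mathbf Es_i$ is finite. The squared length of an update is at most $2s_i+2s_{i+1}$, so $\mathbf EI(s_i)$ is finite too. Summing (4) gives $\langle I-2B\rangle=m(\mathbf Es_n-1)/n$, and $\mathbf Es_n$ is bounded along a subsequence. Finally, $\langle B\rangle^2\le\langle s\rangle\langle I\rangle$. ∎

The next property supplies all our upper bounds. Its proof uses standard drift arguments [13], [14].

*Property 3:* There is an absolute constant $C_0\ge1$ such that the following holds. Let $0<x\le R\le1$ and $K,c_1>0$. Let $b$ be positive and nondecreasing on $[x^2,1]$. Suppose that $|f|\le R$, that $B\ge0$, and that

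- (i) $G(s)\le K$ for $s\le x^2$, and $C_0G(s)\le B(s)$ for $s\ge x^2$;
- (ii) $(1+s/R^2)^2B(s)\ge c_1Ks/x^2$ for $s\ge x^2$;
- (iii) $B(s)\ge b(s)$ on $[x^2,1]$, and $B(s)\ge b(1)/s$ for $s\ge1$.

Then, for $S\ge(1+4C_0/c_1)x^2$,

$$N_f(S)\le9m\Big(\frac{x^2}{b(x^2)}+\int_{x^2}^1\frac{ds}{b(s)}\Big).$$

*Proof:* For $a\ge R$ put $p=s+a^2$ and $V_a(s)=p^3$. By (3),
$$|s^+-s|\le|f|\sqrt p\,(2|Z|+Q/m)/m.$$
Hence $\mathbf E|s^+-s|^j\lesssim p^{j-1}G/m$ for $j=2,3$. Expanding the cube and using (4) gives, for an absolute $C_0\ge1$,

$$\mathbf E[V_a(s^+)\mid s]-V_a(s)\le\frac{3p^2}{m}(C_0G-2B).\tag{5}$$

Take $a=R$ and average over time. By (i),
$$\big\langle(1+s/R^2)^2B\,\mathbf 1_{s\ge x^2}\big\rangle\le4C_0K+o(1).$$
By (ii), $\limsup\langle s\rangle\le(1+4C_0/c_1)x^2$.

Extend $b$ by constants outside $[x^2,1]$, and put $\Psi(s)=\int_0^sdt/b(t)$. This function is concave. By (4), (i) and (iii), its drift is at most $-1/m$ on $[x^2,1]$ and is nonpositive beyond. By (5), the drift of $V_1/b(1)$ is nonpositive on $[x^2,1]$ and at most $-1/m$ beyond. Apply optional stopping to the sum of these two functions. The mean hitting time of $[0,x^2]$ is at most $m(\Psi(1)+8/b(1))\le9m\Psi(1)$. ∎

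In each application, $x^2$ is a sufficiently small constant multiple of $S$.

## III. THE GEOMETRIC-MEAN LAW

### A. A Speed Limit for Every Loss

Call the noise *impulsive with constant $\beta>0$* if

$$P(dv)\ge\beta\,q_4(v)\,dv.\tag{6}$$

This says that an error typical of a badly adjusted filter can also be produced by the noise alone.

For example, mix a bounded or Gaussian noise with a fraction $\varepsilon$ of outliers whose density $h$ has a Lipschitz logarithm. Laplace, Cauchy and Student densities qualify. Then $q_4\lesssim h$, so (6) holds with $\beta\asymp\varepsilon$.

*Theorem 1:* Assume (6). For every $m\ge1$ and every Borel $f$,

$$N_f(S)\ \ge\ c\,m\left[\sqrt{\frac{S\omega(S)}\beta}\Big(1+\frac1{\sqrt{\beta m}}\Big)+\frac S\beta\right]^{-1},\tag{7}$$

where $c>0$ is absolute. In particular, with $c_P>0$ depending only on $P$,

$$N_f(S)\ \ge\ c_P\sqrt{\frac mS\cdot\frac m{\omega(S)}}\,.\tag{8}$$

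*Proof:* See Appendix A.

*Remark 1:* The function $f$ may depend on $P$, $m$ and $S$. If $P$ has finite Fisher information, then $\omega(S)\asymp S$, and no loss improves on the classical order $m/S$. A polynomial gain therefore requires a singularity in the noise law.

### B. Attaining the Limit

Call $P$ *admissible* if

$$s\|q_s'\|_2^2\gtrsim\omega(s)\|q_s\|_\infty\qquad(0<s\le1).\tag{9}$$

The reverse inequality always holds, by Property 1(b). The following laws are admissible.

1. *Every law with finite Fisher information.* Here $\omega(s)\lesssim s$, the density is bounded, and $\|q_s'\|_2\ge\|q_1'\|_2$.
2. *Every law with an atom.* Here $\omega\le2$, $\|q_s\|_\infty\lesssim s^{-1/2}$ and $\|q_s'\|_2^2\gtrsim s^{-3/2}$.
3. *Every density $p$ with a jump such that $\sqrt p$ has bounded variation.* Here $\omega(s)\lesssim\sqrt s$, $p$ is bounded, and $\|q_s'\|_2^2\gtrsim s^{-1/2}$.

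The last estimates in cases 2 and 3 follow from Plancherel's identity and Wiener's lemma on atoms, applied to the measures $P$ and $dp$.

*Theorem 2:* If $P$ is admissible, then for each $S$ there is a bounded smooth $f$ such that, for all $m\ge1$,

$$N_f(S)\le C_P\,\frac{m\log^2(1/S)}{\sqrt{S\omega(S)}}.$$

Thus (8) is sharp up to $\log^2(1/S)$ for every admissible impulsive noise.

*Proof:* Let $x^2=2^{-L}$ with $L$ an integer, and let $K=x^2\omega(x^2)$. Put $a_t=\|q_t'\|_2^2$ and $M_t=\|q_t\|_\infty$. For $t=1,\frac12,\dots,2^{-L}$ define

$$f_t=-\frac{q_t'}{\sqrt{a_tM_t}},\qquad f=\frac{\delta\sqrt K}{L}\Big(\tanh+\frac1L\sum_tf_t\Big),$$

where $\delta$ is a small constant.

We have $M_{t/2}\le\sqrt2M_t$. Inequality (9) and its reverse then give $a_{t/2}\lesssim a_t$. Jensen's inequality gives $(q_t')^2\le\gamma_{t/2}*(q_{t/2}')^2$. Hence, for every $y$,
$$\mathbf Ef_t(v+y)^2\le\frac{a_{t/2}M_{t/2}}{a_tM_t}\lesssim1.$$
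Conditioning on $Z$, we obtain $G\lesssim\delta^2K/L^2$.

Also $\|q_t'\|_\infty\le\|\gamma_{t/2}'\|_1M_{t/2}\lesssim M_t/\sqrt t$. By (9), $f_t^2\lesssim1/\omega(t)$, so $|f|\lesssim\delta x$.

Plancherel's identity gives $\int q_s'q_t'=a_{(s+t)/2}>0$. Thus each $f_t$ contributes positively to $B$ at every $s>0$. For $t/2\le s\le t$, the function $B$ associated with $f_t$ is at least
$$s\sqrt{a_t/M_t}\gtrsim\sqrt{t\omega(t)}\ge\sqrt K.$$
The function $B$ associated with $\tanh$ is $s\,\mathbf E\operatorname{sech}^2(e)\gtrsim\min(s,\sqrt s)$. Therefore

$$B(s)\gtrsim\frac{\delta K}{L^2}+\frac{\delta\sqrt K}L\min(s,\sqrt s)\qquad(s\ge x^2).$$

For small $\delta$, Property 3 applies with $R=x$, with $K/L^2$ in place of $K$, and with $b(s)\asymp s\sqrt K/L$. It gives $N_f(S)\lesssim mL^2/\sqrt K$. Finally, $K\asymp S\omega(S)$ by Property 1(a). ∎

*Remark 2:* Apart from a log-cosh term, this loss is a negative mixture correntropy [15] between the error and an independent copy of the noise.

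### C. The Optimal Performance Surface under Unknown Outliers

For $0<\alpha\le1$, let $\Pi_\alpha$ have density proportional to $(1-v^2)^{\alpha-1}$ on $(-1,1)$. Let $\Pi_0$ be uniform on $\{-1,1\}$. The values $\alpha=0,\frac12,1$ give the binary, sine wave and uniform noises of [1], at unit amplitude.

Let $\mathcal H$ be the class of even densities that are nonincreasing on $[0,\infty)$ and bounded by 1. For $0\le\varepsilon\le\frac12$ consider

$$P=(1-\varepsilon)\Pi_\alpha+\varepsilon h,\qquad \overline N_f(S)=\sup_{h\in\mathcal H}N_f(S).$$

Put $K=x^{2+\alpha}$ and

$$k(y)=\min\{y,\ \sqrt{K/\varepsilon}\;y^{-\alpha/4}\},\qquad g(y)=\frac K{(x+y)^{1+\alpha}}+k(x+y),$$

with $k(y)=y$ if $\varepsilon=0$. Define

$$f^*(e)=\delta\,\operatorname{sign}(e)\,g(|e|-1)\,\mathbf 1_{1<|e|<2}.\tag{10}$$

*Theorem 3:* Let $\tau_\alpha(S)=S^{-\alpha/2}$ for $\alpha>0$, and $\tau_0(S)=\log(1/S)$. For suitable constants $\delta$ and $x^2/S$,

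$$\overline N_{f^*}(S)\lesssim m\big(\tau_\alpha(S)+\sqrt\varepsilon\,S^{-(2+\alpha)/4}\big).\tag{11}$$

If $\varepsilon\ge\max\{1/m,\ S^{1-\alpha/2}\log^2(1/S)\}$, then

$$\inf_f\overline N_f(S)\asymp m\sqrt\varepsilon\,S^{-(2+\alpha)/4}.\tag{12}$$

All these constants depend only on $\alpha$. For fixed $\varepsilon>0$, (12) holds for all $m\ge1$ and $S\le\frac14$, with constants depending on $\alpha$ and $\varepsilon$. The lower bounds already hold for known Laplace outliers.

*Proof:* See Appendix B.

*Remark 3:* Equation (12) relates speed, accuracy and outlier rate by $N^2S^{1+\alpha/2}\asymp\varepsilon m^2$. Without outliers, a fixed loss converges in time $O(m\tau_\alpha(S))$. For binary noise, any fixed outlier rate therefore changes the optimal time from at most logarithmic to polynomial in $1/S$.

*Remark 4:* The loss defined by (10) has the three regions advocated in [1]. For $\alpha>0$ and fixed $\varepsilon>0$, its middle region has two scales. A narrow peak of $f^*$ at the noise edge maintains the accuracy, and a low, wide shoulder attracts the filter from far away.

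## IV. PERFORMANCE COMPARISON WITH OTHER ALGORITHMS

We keep the noise model of Section III-C, with fixed $0<\varepsilon\le\frac12$. Each family of losses is tuned optimally for the given $m$ and $S$.

*Theorem 4:* The following hold for all $m\ge1$, with constants depending on $\alpha$ and $\varepsilon$.

(a) Over convex losses, that is, nondecreasing $f$,
$$mS^{-(1+\alpha)/2}\lesssim\inf\overline N_f(S)\lesssim mS^{-(1+\alpha)/2}\log(1/S).$$

(b) Over MCC algorithms,
$$mS^{-1}\lesssim\inf\overline N_f(S)\lesssim mS^{-1}\log(1/S).$$

(c) Over MKRSL algorithms,
$$\inf\overline N_f(S)\gtrsim mS^{-(2-\alpha)/(3-2\alpha)}.$$

(d) If $0<\alpha<1$, then over MKRSL algorithms,
$$\inf\overline N_f(S)\lesssim mS^{-4/(5-\alpha)}\log^{12}(1/S).$$

*Proof:* See Appendix C.

**Table I. Exponent of $1/S$ in the best convergence time**

| Losses | Binary | Sine wave | Uniform |
|---|---|---|---|
| MCC | $1$ | $1$ | $1$ |
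| MKRSL | in $[2/3,\,1]$ | in $[3/4,\,8/9]$ | $1$ |
| All convex losses | $1/2$ | $3/4$ | $1$ |
| All losses | $1/2$ | $5/8$ | $3/4$ |

*Remark 5:* For sine wave noise, the risk-sensitive parameter gives a polynomial gain over every tuning of MCC, although our construction uses a very large $\lambda$. For every $\alpha\in[0,1]$ we have $(2-\alpha)/(3-2\alpha)>(2+\alpha)/4$, so no tuning of MKRSL is optimal. For $\alpha>0$, no convex loss is optimal either. These are statements about orders as $S\to0$, and they leave room for constant-factor gains at a given accuracy.

*Remark 6:* The Gaussian outlier density simulated in [1] belongs to $\mathcal H$, so all the upper bounds apply to it. The lower bounds use Laplace and uniform outliers.

## V. CONCLUSION

For i.i.d. white Gaussian input and admissible impulsive noise, the best convergence time of a fixed loss is, up to logarithms, the geometric mean of the classical and statistical scales. For the bounded noises of Section III-C, an explicit three-region loss attains this order up to constants, while MCC and MKRSL do not.

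The exact MKRSL exponent for $\alpha<1$ remains open. The results do not cover tapped-delay-line input, normalized updates, or filters whose parameters change over time.

## APPENDIX A: PROOF OF THEOREM 1

Assume $N_f(S)<\infty$, and take time averages along the sequence of Property 2. All constants here are absolute.

*Step 1: The total energy of $f$.* The event $\mathcal E=\{|Z|\le1,\ Q\ge m/4\}$ has probability bounded below uniformly in $m$. On this event, for $s\le1$, the conditional law of $e$ given $X$ dominates the density $\beta q_4(e-rZ)\gtrsim\beta q_3(e)$. Thus $I(s)\gtrsim\beta\int f^2q_3$ for $s\le4S$. Property 2 gives

$$\int f^2q_3\lesssim S/\beta.\tag{13}$$

*Step 2: The truncated energy of $f$.* Let $A=\Lambda S$, with $\Lambda\ge256$ to be chosen. Put

$$\Phi(s)=\frac s{s+A},\quad u=\frac sA,\quad t=\frac{f(e)\sqrt Q}{m\sqrt A},\quad\varphi=\min(t^2,\tfrac14),\quad F(s)=\mathbf E\varphi.$$

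Then $\Delta:=(s^+-s)/A=-2\sqrt u\,t\zeta+t^2$.

Consider first the event $\mathcal A=\{t^2\le\frac14\}$. Since $1+u+\Delta\ge1$,

$$\Phi(s^+)-\Phi(s)\ge\frac{\Delta-\Delta^2}{(1+u)^2}\ge\frac{-2\sqrt u\,t\zeta+\varphi/2-8u\varphi\zeta^2}{(1+u)^2}.$$

Property 1(b), applied to $t\mathbf 1_{\mathcal A}$, controls the linear term:

$$2\sqrt u\,|\mathbf E\zeta t\mathbf 1_{\mathcal A}|\le\tfrac14\mathbf E\varphi\mathbf 1_{\mathcal A}+104\,u\,\omega(s)/m.$$

Off $\mathcal A$ we have $\varphi=\frac14$. Any update along $X$ satisfies $s^+\ge s(1-\zeta^2)$. Since $\Phi$ is concave and $\Phi(0)=0$,
$$\Phi(s^+)-\Phi(s)\ge-4\Phi(s)\varphi\zeta^2.$$
If also $u\le1/64$, then $\sqrt{s^+/A}\ge|t|-\sqrt u\ge3/8$, and the increment is at least $\varphi/5$.

At $s=0$ the variable $\varphi$ is independent of $\zeta$. Conditioning on $X$ and applying Property 1(a) and (c) gives

$$\mathbf E\varphi\zeta^2\le\frac{2F(0)+16\omega(s)}m,\qquad F(0)\le2F(s)+8\omega(s).\tag{14}$$

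Combining these estimates and using $u/(1+u)^2\le\Phi(s)$, we obtain

$$\mathbf E[\Phi(s^+)\mid s]-\Phi(s)\ge\tfrac15F(s)\mathbf 1_{s\le4S}-\frac Cm\Phi(s)\big(F(0)+\omega(s)\big),\tag{15}$$

where $C$ does not depend on $\Lambda$.

Let $U=\langle F\mathbf 1_{s\le4S}\rangle$. Properties 1(a) and 2, together with (14), give
$$\langle\Phi\rangle\le2/\Lambda,\qquad\langle\omega\rangle\le6\omega(S),\qquad F(0)\le4U+80\omega(S).$$
The time average of the left side of (15) is at most $1/n$. Hence

$$\frac U5\le\frac Cm\Big(\frac2\Lambda\big(4U+80\omega(S)\big)+6\omega(S)\Big)+\frac1n.$$

For a large absolute $\Lambda$, this yields $U\lesssim\omega(S)/m+1/n$.

On the other hand, the event $\mathcal E$ shows that $F(s)\gtrsim\beta\int\min(f^2/(mS),1)\,q_3$ for $s\le4S$. Letting $n\to\infty$ gives

$$\int\min(f^2,mS)\,q_3\lesssim S\omega(S)/\beta.\tag{16}$$

*Step 3: The speed.* For $\frac12\le s\le\frac32$ we have $(1+y^2/s)\gamma_s(y)\lesssim\gamma_3(y)$. By (3),
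$$\mathbf E|s^+-s|\lesssim\frac1m\int(|f|+f^2)q_3.$$
To reach $S$, the chain must leave $(\frac12,\frac32)$. Its absolute increments up to that exit sum to at least $\frac12$. Therefore, for any noise law,

$$N_f(S)\gtrsim\frac m{\int(|f|+f^2)\,q_3}.\tag{17}$$

By (16), the set $\{f^2>mS\}$ has $q_3$-measure $\lesssim\omega(S)/(\beta m)$. Apply Cauchy–Schwarz on this set using (13), and on its complement using (16). This gives

$$\int|f|q_3\lesssim\sqrt{\frac{S\omega(S)}\beta}\Big(1+\frac1{\sqrt{\beta m}}\Big).$$

Together with (13) and (17), this proves (7). Property 1(a) gives $\omega(S)\ge S\omega(1)/4$, and $\omega(1)>0$, so (8) follows. ∎

## APPENDIX B: PROOF OF THEOREM 3

Write $\rho=\min(r,1)$. For $0<y\le1$, every interval of length $y$ has $\Pi_\alpha$-mass $\lesssim y^\alpha$. Moreover,

$$\Pi_\alpha([1-y,1])\asymp y^\alpha,\qquad\|\Pi_\alpha*\gamma_s\|_\infty\lesssim\rho^\alpha/r.\tag{18}$$

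*Lower bound.* Take $h(v)=\frac12\exp(-|v|)$, so that $\beta\asymp\varepsilon$. For $\alpha>0$, split the Hellinger integral of $\Pi_\alpha$ at distance $2y$ from $\pm1$. For a shift $y$ it is
$$\lesssim y^\alpha+y^2\int_y^1t^{\alpha-3}dt\lesssim y^\alpha.$$
For $\alpha=0$ this bound is trivial. Joint convexity of the squared Hellinger distance gives $\omega(S)\lesssim S^{\alpha/2}$. Both lower bounds now follow from (7).

*Contribution of the outliers.* Let $f$ be bounded, odd, and nonnegative on $(0,\infty)$. Since $h*\gamma_s$ is even and unimodal, the outliers contribute a nonnegative amount to $B$. Their contribution to $G$ is

$$\lesssim\varepsilon\min(1,1/r)\int f^2.\tag{19}$$

For $f^*$ this is $\lesssim\delta^2K\min(1,1/r)$.

*Contribution of $\Pi_\alpha$.* If $|v|\le1$, then $rZf^*(e)\ge0$. At $e=1+y$ we have $rZ\ge y$. For $0<y\le\rho$, the density of $e$ there is $\gtrsim\rho^\alpha/r$. Integrating over $\rho/2\le y\le\rho$ gives

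$$B(s)\gtrsim\begin{cases}\delta\big(K+r^{1+\alpha}k(r)\big),&x\le r\le1,\\ \delta\big(K+k(1)\big)/r,&r\ge1.\end{cases}\tag{20}$$

The density of $e$ at $\pm(1+y)$, weighted by $1+Z^6$, is $\lesssim(\rho^\alpha/r)\exp(-y^2/4s)$. The first term of $g$ is at most $x$, and its square has integral $\lesssim x^3$. The second term satisfies $k(x+y)\le x+y$, and for $r\ge x$ it also satisfies
$$k(x+y)\le k(\rho)\big(1+y/\rho+(\rho/y)^{1/4}\big).$$
Together with (19), these bounds give

$$G(s)\lesssim\begin{cases}\delta^2K,&r\le x,\\ \delta^2\big(K+r^\alpha k(r)^2\big),&x\le r\le1,\\ \delta^2\big(K+k(1)^2\big)/r,&r\ge1.\end{cases}$$

Since $k(r)\le r$, condition (i) of Property 3 holds for small $\delta$.

Let $y_0$ be the point where the two branches of $k$ meet, with $y_0=\infty$ if $\varepsilon=0$. Put $R=\max\{x,\min(1,y_0)\}$. Then $|f^*|\le R$ for small $\delta$. Condition (ii) asks that $(1+s/R^2)^2B\gtrsim x^\alpha s$.

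- For $r\le1$ and $R=x$, it follows from $B\gtrsim K$.
- For $r\le1$ and $R>x$, it follows from $(1+s/R^2)^2k(r)\ge r$.
- For $r>1$, it follows from (20) and the case $r=1$.

Condition (iii) holds with $b(s)\asymp K+r^{1+\alpha}k(r)$. Hence

$$\frac{\overline N_{f^*}(S)}m\lesssim x^{-\alpha}+\int_{x^2}^1\Big(s^{-1-\alpha/2}+\sqrt{\frac\varepsilon K}\,s^{-1/2-3\alpha/8}\Big)ds.$$

This proves (11). Under either hypothesis for (12), the second term of (11) dominates up to a constant. ∎

## APPENDIX C: PROOF OF THEOREM 4

Suppose $\overline N_f(S)<\infty$. Take $h$ uniform on $[-\ell-1,\ell+1]$, with $\ell\ge1$. The event $\mathcal E$ of Appendix A and Property 2 give

$$\frac1\ell\int_{-\ell}^\ell f^2\lesssim\limsup\langle B\rangle\lesssim S.\tag{21}$$

*Part (a).* Let $f$ be nondecreasing. Letting $\ell\to\infty$ in (21) shows that $M=\sup|f|$ is finite. For large $\ell$, the left side of (21) is at least $M^2/2$. By (18),
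$$B(s)=s\int q_s\,df\lesssim Mr^{1+\alpha}.$$
Jensen's inequality gives $M\lesssim S^{(1+\alpha)/2}$, and (17) gives the lower bound.

For the upper bound, use the insensitive loss of [16], with $f=\delta x^{1+\alpha}\operatorname{sign}(e)\mathbf 1_{|e|>1}$. Then $G\lesssim\delta^2x^{2+2\alpha}$ and $B\gtrsim\delta(x\rho)^{1+\alpha}$. Apply Property 3 with $R=x$, $K=x^{2+2\alpha}$ and $b\asymp(xr)^{1+\alpha}$.

*Part (c).* In (2), put $t=e/\sigma$ and $z=\lambda\kappa_\sigma(e)$. For $e>0$, the sign of $f'$ is that of the decreasing function $t^{-2}+z-1$. So $f$ has a single peak, of height $M$ at a point $e_0$. Define its width by $Mw=\int_0^\infty f$.

We claim that $|f'|\lesssim M/w$, uniformly in the parameters. By scaling, take $\sigma=1$. For $\lambda\le2$ the claim follows by compactness. For $\lambda\ge2$, normalize $f=tz\exp(-z)$ and put $t_0^2=2\log\lambda$. Then $Mw\le1$ and $M\gtrsim t_0$. Since $t^2=t_0^2-2\log z$,
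$$|f'|=z\exp(-z)\,|1+t^2(z-1)|\lesssim t_0^2\lesssim M/w.$$

It follows that $e_0\gtrsim w$ and $\int_0^{e_0}f^2\gtrsim M^2w$. Take $\ell=\max(1,e_0)$ and $a=Mw/\ell$.

To bound $\mathbf E|f'(e)|$, condition on $Z$. For $w<1$, use $|f'|\lesssim M/w$ when $v$ is within $w$ of $\pm1$. Elsewhere the noise density is $\lesssim w^{\alpha-1}$, and $\int|f'|=4M$. For $w\ge1$ the derivative bound alone suffices. In both cases $B(s)\lesssim sMw^{\alpha-1}$. The two inequalities in (21) now give

$$a\lesssim\min\{Sw^{\alpha-1},\sqrt{Sw}\}\le S^{(2-\alpha)/(3-2\alpha)}.\tag{22}$$

The loss is convex on $[0,e_0]$, so $\int_0^yf\le Mw\min(1,y/e_0)$. Integration by parts gives $\int_0^\infty f(y)\exp(-y)\,dy\le a$. Now take Laplace outliers, for which $q_3(y)\lesssim\exp(-|y|)$. By (13) and (17), $\overline N_f(S)\gtrsim m/(a+S)$. This proves (c).

*Part (b).* For MCC we have $w\asymp\sigma$. If $\sigma\ge\frac12$, then (22) gives $a\lesssim S$. If $\sigma<\frac12$, then $f'$ is positive only within $(-\frac12,\frac12)$, where $q_s\lesssim1$ uniformly in $s$. Thus $B\lesssim sM$, and (21) again gives $a\lesssim S$. The lower bound follows as in (c).

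For the upper bound take $\sigma=2$ and $\eta=\delta x^2$. For $|v|\le1$,
$$\mathbf E_Zf'(v+rZ)=\frac{8\eta}{(4+s)^{3/2}}\Big(1-\frac{v^2}{4+s}\Big)\exp\Big(-\frac{v^2}{2(4+s)}\Big).$$
So $B\gtrsim\eta s(1+s)^{-3/2}$, while $G\lesssim\eta^2\min(1,1/r)$. Apply Property 3 with $R=x$, $K=x^4$ and $b\asymp x^2s$.

*Part (d).* We may assume that $x$ is small. Put

$$L=\log\frac1x,\quad w=x^{4/(5-\alpha)},\quad\theta=w^{(1-\alpha)/2},\quad z_0=\log\frac1\theta,\quad M=\frac w{L^{11}},\quad K=Mw^2.$$

Then $z_0\asymp L$, $x^2=\theta w^2$ and $K/x^2=\theta Mw^{\alpha-1}$. Choose $\sigma^2=w$ and $\lambda=z_0\exp(1/(2w))$. Choose $\eta$ so that

$$f(e)=Mez\exp(-z)=Mw\frac d{de}\exp(-z),\qquad z=z(e)=z_0\exp\frac{1-e^2}{2w}.$$

We have $|f|\lesssim M$, $|f'|\lesssim M/w$ and $\int|f|\le2Mw$. By (19), the outliers contribute $\lesssim L^{-11}K\min(1,1/r)$ to $G$. Below, expectations are taken with $v\sim\Pi_\alpha$, and $G_0$ is the corresponding part of $G$.

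Call a quantity *negligible* if it is $O(x^j)$ for every $j$. The event $|Z|>L^{2/3}$ has negligible probability, even with the weight $1+Z^6$. Also $f$ is negligible on $|e|\le1-wL$. Let $r_1=wL^{-2/3}$.

*Case 1: $r\le r_1$.* If $|Z|\le L^{2/3}$, then $|e|\le1+w$ and $z\ge2$, so $f'\ge|ef|/w$. On the event $\{v\ge1-w/z_0,\ 0\le Z\le1\}$ we have $f\gtrsim z_0\theta M$. Hence $\mathbf E|f|\gtrsim\theta Mw^\alpha$. This absorbs the negligible terms and gives

$$B(s)\gtrsim\frac sw\,\mathbf E|f|\gtrsim\frac{Ks}{x^2}.\tag{23}$$

For $|Z|\le L^{2/3}$ we also have
$$|f|\lesssim\begin{cases}L\theta M=L^{-10}x^2/w,&r\le w/L^2,\\ M\le L^{-7}s/w,&r>w/L^2.\end{cases}$$
Since $1+Z^6\lesssim L^4$ on this event, $G_0\lesssim L^{-3}B$ for $s\ge x^2$. For $s\le x^2$, only noise values within $2wL$ of $\pm1$ contribute non-negligibly. Therefore
$$G_0\lesssim L^4(L\theta M)^2(wL)^\alpha\le L^{-4}K.$$

*Case 2: $r\ge r_1$.* Put $\Theta=\exp(-z(1+\rho))$. Then $\Theta\ge\theta\exp(cL^{1/3})$, and $\Theta\ge\frac12$ when $r\ge wL$.

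The region $|e|>1$ contributes $B_+=\mathbf E[|rZf|;\,|e|>1]$ to $\mathbf E[rZf]$. Restrict to $\rho/2\le1-v\le\rho$, which has probability $\gtrsim\rho^\alpha$ because $\alpha>0$, and to $1<e<1+\rho$. This gives

$$B_+\gtrsim Mw\,\Theta\,\rho^{1+\alpha}/r.$$

By (18), the region $|e|\le1$ contributes $\lesssim Mw\,\theta\,\rho^{1+\alpha}/r$ in absolute value. Thus $B\gtrsim B_+$, and

$$B\gtrsim\begin{cases}\theta Mwr^\alpha\ge K,&r_1\le r\le1,\\ Mwr^\alpha,&wL\le r\le1,\\ Mw/r,&r\ge1.\end{cases}\tag{24}$$

On $|e|>1+r_1$ we have $|rZ|\ge r_1$. The remaining part of $\mathbf E|f|$ is $\lesssim Mw\Theta\rho^\alpha/r$. So $r_1\mathbf E|f|\lesssim B_+$. Up to a negligible multiple of $1/r$, which (24) absorbs,
$$G_0\lesssim L^4M\,\mathbf E|f|\lesssim L^{-6}B.$$

The two cases verify condition (i) of Property 3 for small $x$. Bounds (23) and (24) verify (ii) with $R=w$, and (iii) with $b(s)\asymp Mws$. Consequently

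$$\overline N_f(S)\lesssim\frac{mL}{Mw}=\frac{mL^{12}}{w^2}\lesssim mS^{-4/(5-\alpha)}\log^{12}(1/S).\qquad∎$$
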